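# Optimal mirror correction for variable selection without shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mallows' $C_p$ underestimates the prediction error of a model whose variables were chosen from the data. The mirror correction of Jansen (2014) removes this bias to first order when the selection threshold is high. This paper determines how close a data-driven hard threshold can come to the best threshold in hindsight, for $n$ signal-plus-noise observations with normal errors. If the signal has effective size $s\ge(\log n)^3$, the minimax excess loss is $s^{1/3}+s^{2/3}n^{-1/6}$, up to logarithmic factors. A criterion with an estimated mirror attains this rate without knowledge of $s$, on sparse and dense signals alike. When $(\log n)^{11}\ll s\ll n^{1/2}(\log n)^{-5}$, the minimax excess loss is asymptotic to $c_*s^{1/3}\{2\log(n/s)\}^{5/6}$, where $c_*=1.164\ldots$, and the criterion attains this constant. We also find the exact order of the inefficiency of the original mirror correction. It is the cube of the relative bias of that correction.

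**Key words and phrases**

Hard thresholding, Information criterion, Mallows' $C_p$, Minimax regret, Oracle inequality, Sparsity.

## 1 Introduction

This paper studies the choice of a model size when the selected variables are estimated by least squares. In the signal-plus-noise model, this is the choice of a hard threshold. The $C_p$ criterion (Mallows, 1973) is unsuitable for the task, because it ignores that a variable may have been selected for the size of its error. Jansen (2014) called the resulting bias the mirror effect and proposed to compute it as if the signal were zero. His Proposition 1 states that the error of this approximation, relative to the prediction error, vanishes as the threshold grows. He concludes that minimizing the expected value of the corrected criterion is asymptotically efficient.

Three questions remain. The first concerns the threshold that is used in practice, which minimizes the observed criterion and not its expected value. The second is the speed at which efficiency is reached. The third is whether another criterion can do better. We answer these questions for normal errors with known variance. The benchmark is the smallest realized loss over all model sizes, as in Li (1987).

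Much of the theory for data-driven hard thresholds compares worst cases. Penalized least squares attains minimax rates (Birgé and Massart, 2001). Thresholds based on the false discovery rate, and related penalties, attain the minimax constant over ranges of sparse classes (Abramovich et al., 2006; Wu and Zhou, 2013). These results do not imply that the threshold is nearly the best one for the signal at hand. That stronger property was proved for soft thresholding of sparse signals by Jiang and Zhang (2013), under conditions that exclude hard thresholding. General empirical Bayes estimators (Jiang and Zhang, 2009) compete with all componentwise rules, but they shrink and do not select. Jiang (2026) minimizes an estimated risk over continuous shrinkage-thresholding rules, and obtains an excess risk of smaller order than $n$ under regularity conditions.

The work closest to our construction is that of Deledalle et al. (2013). They estimate the term missing from $C_p$ with a normal kernel, and show that at a fixed threshold the error in the total risk is of smaller order than $n$. We keep their idea of a kernel estimate. To make the error small on the scale of a sparse signal, we use a localized version of the Fourier kernel that Zhang (1997) applied to normal mixtures. Kernel estimates also serve to locate the critical point of an empirical Bayes test (Liang, 2000; Pensky, 2003). There the prior is fixed and the problem is monotone, whereas the prediction error of hard thresholding can have several local minima. Finding out where these minima can occur is the main step in our analysis.

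Lower bounds for approaching the minimizer of a realized loss go back to Hall and Marron (1987), in bandwidth selection. Cube roots are familiar from the optimization of sums of indicators (Kim and Pollard, 1990), and appear in threshold selection for multiple testing (Soloff et al., 2024). The maximum of a Brownian motion with parabolic drift is a classical correction to the maximum of a mean function; see Janson et al. (2010) and the references there. To our knowledge, the minimax rate found here, its change of regime at $s=n^{1/2}$, and the exact constant are new. Unknown variances and non-orthogonal designs are not treated.

## 2 Mirror effect and regret

### 2.1 Selection by hard thresholds

We observe
$$Y_i=\beta_i+Z_i,\qquad i=1,\dots,n,$$
where $n\ge3$ and $\beta$ is fixed. Except in Proposition 1, the errors $Z_i$ are independent and standard normal, with density $\phi$. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences. We write $x\asymp y$ for $cy\le x\le Cy$, and $x\ll y$ for $x/y\to0$.

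The estimator with components $Y_iI(|Y_i|\ge\lambda)$ has loss and total prediction error
$$L(\lambda)=\sum_{i=1}^n\{\beta_i^2I(|Y_i|<\lambda)+Z_i^2I(|Y_i|\ge\lambda)\},\qquad R(\lambda)=E\{L(\lambda)\}.$$
Put $R_*=\inf_\lambda R(\lambda)$. As $\lambda$ runs through $[0,\infty]$, the estimator runs through the best subset fits of all sizes.

**Definition 1** *The regret of a data-driven threshold $\check\lambda$ is*
$$\operatorname{Reg}(\check\lambda,\beta)=E\Big\{L(\check\lambda)-\min_{0\le\lambda\le\infty}L(\lambda)\Big\}.$$

A bound on the regret is an oracle inequality with leading constant one. It holds against every fixed threshold and every fixed model size.

For $1\le s\le n$, let
$$\Theta(s)=\Big\{\beta:\sum_{i=1}^n\min(\beta_i^2,1)\le s\Big\}.$$
This class contains the set $\Theta_0(s)$ of vectors with at most $s$ nonzeros, and $\Theta(n)=\mathbb R^n$. The effective size of a signal is bounded by a multiple of its oracular loss, since
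$$R_*\ge E\{\min_\lambda L(\lambda)\}\ge\sum_iE\{\min(\beta_i^2,Z_i^2)\}\ge c\sum_i\min(\beta_i^2,1).\tag{1}$$

### 2.2 The error in the mirror approximation

Write $\sum_b$ for a sum over the $2n$ numbers $b=\pm\beta_1,\dots,\pm\beta_n$, and define
$$f(t)=\sum_b\phi(t-b),\qquad f_0(t)=2n\phi(t).$$
On $t\ge0$, the function $f$ is the intensity of the magnitudes $|Y_i|$, and $f_0$ is that intensity when $\beta=0$. Because $\beta_i^2-Z_i^2=Y_i(2\beta_i-Y_i)$,
$$R'(t)=\sum_bt(2b-t)\phi(t-b)=t^2f(t)+2tf'(t).\tag{2}$$
Integration gives the known formula (Deledalle et al., 2013; Tibshirani, 2015)
$$R(\lambda)=n+\int_0^\lambda(t^2-2)f(t)\,dt+2\lambda f(\lambda).\tag{3}$$
The first two terms are the expected value of Mallows' criterion
$$C_p(\lambda)=n+\sum_i(Y_i^2-2)I(|Y_i|<\lambda).$$
The last term is the mirror correction. Replacing $f$ by $f_0$ in that term gives criterion (20) of Jansen (2014), here multiplied by $n$:
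$$\widetilde R(\lambda)=C_p(\lambda)+2\lambda f_0(\lambda).\tag{4}$$
Its expected value is $R(\lambda)-\gamma(\lambda)$, where $\gamma(\lambda)=2\lambda\{f(\lambda)-f_0(\lambda)\}$.

Jansen's Proposition 1 is stated for symmetric errors with exponentially decaying density, in terms of
$$\kappa(\lambda,\beta)=\frac1n\sum_iE\{\operatorname{sign}(Y_i)Z_iI(|Y_i|\ge\lambda)\}.$$
For normal errors, $n\kappa(\lambda,\beta)=f(\lambda)$. The following explicit version is proved in Appendix A.

**Proposition 1** *Let the errors have variance one and a symmetric density $g$, and put $m(z)=E\{Z_1^2I(|Z_1|>z)\}$. Let $\lambda\ge4$ and $0<z\le\lambda/2$, with $m(z)\le1/2$. If $g$ is differentiable on $[\lambda/2,\infty)$, then for every $\beta$,*
$$\frac{n\lambda|\kappa(\lambda,\beta)-\kappa(\lambda,0)|}{R(\lambda)}\le2\lambda\sup_{x\ge\lambda/2}|\{xg(x)\}'|+\frac{4z}\lambda+5m(z)^{1/2}.$$

With $z=\lambda^{1/2}$, the bound tends to zero whenever $x\{xg(x)\}'\to0$, so exponential decay is not needed. For normal errors and large $\lambda$, the choice $z=3(\log\lambda)^{1/2}$ gives
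$$|\gamma(\lambda)|\le C\lambda^{-1}(\log\lambda)^{1/2}R(\lambda).\tag{5}$$
By Mills' ratio, this order is attained when all components equal $\lambda+(\log\lambda)^{1/2}$. Useful thresholds are at most of order $(\log n)^{1/2}$, so the worst relative bias of (4) decreases only logarithmically in $n$.

### 2.3 An estimated mirror

We now estimate $f$ throughout (3). Put
$$\Lambda=3(\log n)^{1/2},\qquad K(x)=\frac{\sin(\Lambda^2x)}{\pi x}e^{-\Lambda^2x^2/2},\qquad\widehat f(t)=\sum_i\{K(t-Y_i)+K(t+Y_i)\}.$$
The oscillating factor in $K$ makes the bias negligible. The normal factor keeps the many small observations from adding variance at high thresholds. The new criterion is
$$\widehat R(\lambda)=n+\int_0^\lambda(t^2-2)\widehat f(t)\,dt+2\lambda\widehat f(\lambda).\tag{6}$$
It is a smoothed $C_p$ curve plus an estimated mirror correction. By Lemma 3 in Appendix B, its bias on $[0,\Lambda]$ is at most $C/n$, whatever the signal. Let $\widehat\lambda$ be the smallest minimizer of (6) on $[0,\Lambda]$.

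**Theorem 1** *For all $n\ge3$, $1\le s\le n$ and $\beta\in\Theta(s)$,*
$$\operatorname{Reg}(\widehat\lambda,\beta)\le C\Big\{s^{1/3}(\log n)^{5/6}+s^{2/3}n^{-1/6}(\log n)^{5/2}+(\log n)^{9/2}\Big\}.$$
*The same bound without its first term holds for $E\{R(\widehat\lambda)\}-R_*$.*

The proof is in Appendix C. Together with (1), the theorem shows that
$$E\{L(\widehat\lambda)\}\big/E\{\min_\lambda L(\lambda)\}\to1$$
along every sequence of signals for which $E\{\min_\lambda L(\lambda)\}\gg(\log n)^{9/2}$. The signals need not be sparse, and the best threshold need not diverge.

## 3 The smallest possible regret

### 3.1 Lower bound and exact constant

Let $G$ be a two-sided standard Brownian motion, and put $M=\max_y\{G(y)-y^2/2\}$. Janson et al. (2010, equation (2.5)) give $E(M)=0.99619\ldots$. Define
$$c_*=(8/\pi)^{1/6}E(M)=1.164\ldots.$$
In the next theorem, the infimum is over all data-driven thresholds, including those that use $s$.

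**Theorem 2** *(i) For all sufficiently large $n$ and all $(\log n)^3\le s\le n$,*
$$\inf_{\check\lambda}\sup_{\beta\in\Theta_0(s)}\operatorname{Reg}(\check\lambda,\beta)\ge c\,(s^{1/3}+s^{2/3}n^{-1/6}).$$

*(ii) If $n\to\infty$ and $(\log n)^{11}\ll s\ll n^{1/2}(\log n)^{-5}$, then*
$$\sup_{\beta\in\Theta(s)}\operatorname{Reg}(\widehat\lambda,\beta)\sim\inf_{\check\lambda}\sup_{\beta\in\Theta_0(s)}\operatorname{Reg}(\check\lambda,\beta)\sim c_*s^{1/3}\{2\log(n/s)\}^{5/6}.$$

The proof is in Appendix C. In the range of part (ii), criterion (6) is thus asymptotically minimax over both classes. For the other values $s\ge(\log n)^3$ it is minimax up to a power of $\log n$, and we do not determine the best power. In particular, the minimax regret over all of $\mathbb R^n$ is $n^{1/2}$, up to such a factor.

### 3.2 Two sources of regret

The two terms in the rate have different origins, which we describe informally. Near a minimum of $R$, the realized loss looks like a parabola plus a random walk. Each step depends on whether the next variable is a true or a false positive, and the data do not reveal which. This accounts for $s^{1/3}$.

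The second term comes from competing minima. By (2), a component of size $\mu$, observed at the value $t>0$, is worth selecting if $t<2\mu$. A group of $s$ such components becomes visible among the errors at $t=2\mu$ when $s\phi(\mu)$ is comparable to $n\phi(2\mu)$. Up to logarithmic factors, $n(s/n)^{4/3}$ observations then lie above $2\mu$. Selecting these observations may have the same prediction error as selecting nothing, while the two realized losses differ by about the square root of their number. This is $s^{2/3}n^{-1/6}$. Lemma 2 shows that no signal in $\Theta(s)$ creates a substantially worse ambiguity.

## 4 The price of computing the mirror at zero

Let $\widetilde\lambda\in[0,\Lambda]$ be any data-driven threshold at which Jansen's criterion (4) is within one of its infimum on $[0,\Lambda]$. The tolerance is there because the criterion has jumps.

**Theorem 3** *There is an absolute constant $\epsilon_0>0$ for which the following holds. Let $1\le s\le\epsilon_0n$, and put $\theta=\{\log\log(n/s)/\log(n/s)\}^{1/2}$.*

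*(i) For every $\beta\in\Theta(s)$,*
$$\operatorname{Reg}(\widetilde\lambda,\beta)\le C\{\theta^3R_*+(R_*\log n)^{1/2}+\log n\}.$$

*(ii) If $n$ is sufficiently large and $s\ge(\log n)^4$ is an integer, there is a $\beta\in\Theta_0(s)$ with $R_*\ge cs$ and $\operatorname{Reg}(\widetilde\lambda,\beta)\ge c\theta^3R_*$.*

*(iii) If $n$ is sufficiently large, then $\operatorname{Reg}(\widetilde\lambda,0)\ge c\log n$.*

The proof is in Appendix D. Part (i) shows that the observed minimizer of (4) is asymptotically efficient whenever $s\ll n$ and $R_*\gg\log n$. By (5), the relative bias at the relevant thresholds can be of order $\theta$, but it costs a fraction of order at most $\theta^3$ of the prediction error. Part (ii) shows that this order is exact. The worst regret of (4) is therefore linear in $s$ up to logarithmic factors, against $s^{1/3}+s^{2/3}n^{-1/6}$ for (6).

# Appendices

## A Proof of Proposition 1

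Both $n\kappa$ and $R$ are sums over components. It therefore suffices to take $n=1$ and, by symmetry, $\beta=\mu\ge0$. With $\psi(x)=\int_x^\infty yg(y)\,dy$, we have $\kappa(\lambda,\mu)=\psi(\lambda-\mu)+\psi(\lambda+\mu)$.

If $\mu\le\lambda/2$, Chebyshev's inequality gives $R(\lambda)\ge\mu^2P(|Z|<\lambda/2)\ge3\mu^2/4$. Taylor's formula gives
$$|\kappa(\lambda,\mu)-\kappa(\lambda,0)|\le\mu^2\sup_{x\ge\lambda/2}|\{xg(x)\}'|,$$
which settles this case.

If $\mu>\lambda/2$, then $R(\lambda)\ge E\{\min(\mu^2,Z^2)\}\ge1-m(z)\ge1/2$. Also, $q=P(|Y|<\lambda)\le4R(\lambda)/\lambda^2$. Since $E(Z)=0$,
$$\kappa(\lambda,\mu)=-E\{ZI(|Y|<\lambda)\}+2\psi(\lambda+\mu),$$
where $0\le2\psi(\lambda+\mu)\le\kappa(\lambda,0)\le m(z)/\lambda$. Splitting the expectation at $|Z|=z$ and using the Cauchy–Schwarz inequality, we find
$$\lambda|\kappa(\lambda,\mu)-\kappa(\lambda,0)|\le\lambda zq+\lambda\{qm(z)\}^{1/2}+m(z)\le\{4z/\lambda+5m(z)^{1/2}\}R(\lambda).\qquad\square$$

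## B The prediction error curve and its fluctuations

From here on, $\beta\in\Theta(s)$ and $\epsilon=s/n$. Let $\lambda_*$ minimize $R$ on $[0,\Lambda]$, and put $\Delta(\lambda)=R(\lambda)-R(\lambda_*)$. Suprema over $\lambda$ are taken within $[0,\Lambda]$, and $\|X\|_4=\{E(X^4)\}^{1/4}$.

The restriction to $[0,\Lambda]$ is harmless. For $\lambda>\Lambda$,
$$L(\lambda)\ge L(\Lambda)-\sum_iZ_i^2I(|Z_i|>\Lambda/2),$$
and the last sum has expected value at most $C$. Hence
$$R(\lambda_*)\le R_*+C,\qquad E\big(\min_{[0,\Lambda]}L\big)\le E\big(\min_{[0,\infty]}L\big)+C.\tag{7}$$

### B.1 Pointwise inequalities

For any fixed polynomial $\chi$, uniformly in $t\ge0$,
$$\sum_b\chi(t,b)\phi(t-b)=\chi(t,0)f_0(t)+\sum_{|b|>1}\chi(t,b)\phi(t-b)+O(se^{-t^2/8}).\tag{8}$$
To see this, expand the terms with $|b|\le1$ to second order around $b=0$. The linear terms cancel in pairs, and the second derivative is $O(e^{-t^2/8})$ on $[-1,1]$. There are at most $2s$ terms with $|b|>1$, and for each of them $\chi(t,0)\phi(t)=O(e^{-t^2/8})$. This proves (8). In particular,
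$$f^{(k)}=f_0^{(k)}+O(s),\qquad k=0,1,2.\tag{9}$$
Define
$$Q(t)=(1+t^2)f_0(t)+se^{-t^2/8},\qquad H(t)=\frac{R'(t)}{t^2f_0(t)}.$$

**Lemma 1** *There is an absolute constant $C_1\ge1$ such that*

*(a) $|H+1|\le Cs/f_0$ and $f\le R'+CQ$, for $t>0$;*

*(b) $f\le2t^{-2}R'+3f_0+Cst^{-6}$, for $t\ge1$;*

*(c) $H'\ge(t/4)(H+1-C_1\epsilon e^{3t^2/8})$, for $t\ge1$;*

*(d) $|\gamma'|\le Ct^{-1}(\log t)^{1/2}(|R'|+Q)+Cst^{-4}$, for $t\ge2$.*

*Proof.* (a) By (2),
$$R'=-t^2f_0+t^2(f-f_0)+2t(f-f_0)'.\tag{10}$$
The function $f-f_0$ is even, so (9) gives $|(f-f_0)'|\le Cst$. This proves the first claim. For the second, put $y=t(t-2b)$, so that $f-R'=\sum_b(1+y)\phi(t-b)$. Since $t-b=t/2+y/(2t)$,
$$\phi(t-b)\le e^{-t^2/8-y/4}.\tag{11}$$
The function $(1+y)e^{-y/4}$ is bounded above, and the claim follows from (8).

(b) Apply (8) to $t^2f-2R'=\sum_bt(3t-4b)\phi(t-b)$. A term is positive only if $w=t-b>t/4$. It is then at most $4tw\phi(w)\le Ct^{-4}$.

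(c) Differentiating $H(t)=(2n)^{-1}\sum_b(2b/t-1)e^{bt-b^2/2}$ gives
$$4t^2f_0(H'-tH/4)=\sum_b\chi(t,b)\phi(t-b),\qquad\chi(t,b)=t(4b-t)(2b-t)-8b.$$
We have $\chi(t,0)=t^3$, and $\chi\ge0$ for $b\le0$. Also $\chi\ge0$ for $b\ge t/2+2/t$, because then $4b-t\ge2b$ and $t(2b-t)\ge4$. For the remaining $b$, we have $|\chi|\le Ct^3$ and, by (11), $\phi(t-b)\le e^{1-t^2/8}$. By (8), the sum is at least $t^3f_0-Cst^3e^{-t^2/8}$, as required.

(d) By (8),
$$\gamma'(t)=2\sum_{|b|>1}\{1+t(b-t)\}\phi(t-b)+O(se^{-t^2/8}).\tag{12}$$
The terms with $|b-t|\le4(\log t)^{1/2}$ contribute at most $Ct(\log t)^{1/2}f(t)$ in absolute value. Each other term is $O(t^{-4})$. Now use (b). □

### B.2 Location of the local minima

Let $\epsilon\le\epsilon_0$, where $\epsilon_0$ is a sufficiently small absolute constant. Define $T$ and $B$ by
$$C_1\epsilon e^{3T^2/8}=1/2,\qquad B=Tf_0(T).$$
Then $T$ is large, $T\asymp\{\log(1/\epsilon)\}^{1/2}$, $T\le\Lambda$, and $B\asymp Tn\epsilon^{4/3}=Ts\epsilon^{1/3}$. The next lemma states that $R$ has a single minimum on $[0,T]$, and that it can decrease by at most $CB$ afterwards.

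**Lemma 2** *There is a point $t_0\in[0.8T,T]$, with $a=f_0(t_0)\le Cs$, such that*
$$\operatorname{sign}(t-t_0)R'(t)\ge\tfrac1{20}t^2f_0(t)\min(1,T|t-t_0|),\qquad0<t\le T,\tag{13}$$
*while $R(\lambda)\ge R(T)-CB$ for $\lambda\ge T$.*

*For $x\ge0$, let $J_x$ be the smallest interval containing $\{\lambda\in[0,\Lambda]:R(\lambda)\le R(t_0)+x\}$, and put $\omega=(a/s)^{1/2}+1/T$. Then $J_x$ contains $\{\Delta\le x\}$, and*
$$\int_{J_x}(|R'|+Q)\le C\{x+B+(Tax)^{1/2}\},\tag{14}$$
$$\int_{J_x}f\le C\{x+B+\omega(sx/T^3)^{1/2}\},\qquad\int_{J_x}f^{1/2}\le C\{\Lambda(x+B)\}^{1/2}.\tag{15}$$

*If $a/f_0(T)$ exceeds a suitable absolute constant, then $\lambda_*=t_0\le T-1/T$ and*
$$\Delta(\lambda)\ge cTa\min\{1,T^2(\lambda-t_0)^2\}.\tag{16}$$

*Proof.* On $(0,0.8T]$ we have $s/f_0\le Ce^{-0.055T^2}$, so $H<-1/2$ there by Lemma 1(a). Let $t_0$ be the first zero of $H$ in $(0,T]$, or $T$ if there is none. The bound $a\le Cs$ follows from Lemma 1(a) in the first case, and from the definition of $T$ in the second.

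On $[1,T]$, Lemma 1(c) gives $H'\ge(t/4)(H+1/2)$, so $(H+1/2)e^{-t^2/8}$ is non-decreasing. Hence, if $H(t)\ge-1/4$ for some $t\le T$, then $H\ge-1/4$ and $H'\ge T/20$ throughout $[t,T]$. For $t>t_0$, this gives $H(t)\ge T(t-t_0)/20$. For $t<t_0$, either $H(t)<-1/4$, or
$$0\ge H(t_0)\ge H(t)+T(t_0-t)/20.$$
This proves (13).

The definition of $T$ implies that $se^{-t^2/8}\le f_0(t)$ for $t\le T$. Therefore $Q\le3t^2f_0$ on $[1,T]$, and $\int_T^\infty Q\le CB$. Since $R'\ge-CQ$, the claim for $\lambda\ge T$ follows. We shall also use that
$$f_0\asymp a\ \text{ and }\ Q\asymp T^2a\ \text{ if }|t-t_0|\le2/T;\qquad Q\le60|R'|\ \text{ if }1\le t\le T\text{ and }|t-t_0|\ge1/T.\tag{17}$$

Write $J_x=[\lambda_-,\lambda_+]$. It contains $\{\Delta\le x\}$ because $R(\lambda_*)\le R(t_0)$. We construct an interval $J'\subset J_x$, within distance $1/T$ of $t_0$, such that
$$|J'|\le C\Big(\frac x{T^3a}\Big)^{1/2},\qquad\int_{J_x}|R'|+\int_{J_x\setminus J'}Q\le C(x+B).\tag{18}$$

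To the left of $t_0$, we have $\int_{\lambda_-}^{t_0}|R'|\le x$. Assign to $J'$ the part of $[\lambda_-,t_0]$ within distance $1/T$ of $t_0$. By (13), its length $h$ satisfies $cT^3ah^2\le x$. The integral of $Q$ over the remaining part is at most $Cx$, by (17). If $\lambda_-<1$, we use here in addition that $\int_0^1Q\le Cn\le C\int_1^2|R'|$. The same argument applies to the right of $t_0$ if $\lambda_+\le T$.

If $\lambda_+>T$, assign nothing on the right to $J'$. The negative part of $R'$ has integral at most $CB$ on $[t_0,\infty)$, so $\int_{t_0}^{\lambda_+}|R'|\le x+CB$. By (17),
$$\int_{t_0}^\infty Q\le C\int_{t_0+1/T}^\infty Q\le C\int_{t_0}^T|R'|+CB.$$
This proves (18), and (14) follows.

Outside $J'$, we use $f\le|R'|+CQ$. On $J'$, Lemma 1(a) and (b) give
$$f\le C|R'|+C\min(T^2a,\ a+sT^{-6}).$$
The minimum is at most $T^2a$, and also at most $\omega(as)^{1/2}$. Both parts of (15) now follow from (18), the second with the Cauchy–Schwarz inequality.

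Finally, if $a/f_0(T)$ is large, then $t_0\le T-1/T$ and $B$ is a small multiple of $Ta$. Integrating (13), and using $R(\lambda)\ge R(T)-CB$ beyond $T$, gives $\lambda_*=t_0$ and (16). □

### B.3 Random fluctuations

**Lemma 3** *For all $\beta\in\mathbb R^n$ and $0\le t\le\Lambda$,*
$$|E\{\widehat R(t)\}-R(t)|\le C/n,\qquad\|\widehat R'(t)-R'(t)\|_4\le C\Lambda^4\{f(t)^{1/2}+\Lambda\}.$$

*Proof.* Let $Z$ and $Z'$ be independent and standard normal. The Fourier transform of $K$ at frequency $\nu$ is $P(|\nu+\Lambda Z|\le\Lambda^2)$, and that of $f$ has modulus at most $2ne^{-\nu^2/2}$. Since $E(\widehat f)=K*f$, Fourier inversion gives, for $k=0,1$,
$$|E(\widehat f^{(k)})-f^{(k)}|\le nE\{|Z'|^kI(|Z'+\Lambda Z|>\Lambda^2)\}\le Cn^{-5/4}.$$
The last step uses the Cauchy–Schwarz inequality and the fact that the event has probability at most $Cn^{-9/2}$. Thus both $\widehat R$ and $\widehat R'=t^2\widehat f+2t\widehat f'$ have bias at most $C/n$.

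Separating the terms with $|t-b|>\Lambda$ shows that $|f'|\le\Lambda(f+1)$ on $\mathbb R$. Hence $f(t-x)\le e^{\Lambda|x|}\{f(t)+1\}$. Moreover,
$$|K^{(k)}(x)|\le C\Lambda^{2k}\min(\Lambda^2,|x|^{-1})e^{-\Lambda^2x^2/4},\qquad k=0,1,$$
so that $\int K^{(k)}(x)^2f(t-x)\,dx\le C\Lambda^{4k+2}\{f(t)+1\}$. It follows that $\widehat R'(t)$ is a sum of independent terms bounded by $C\Lambda^5$, with total variance $V\le C\Lambda^8\{f(t)+1\}$. Its fourth central moment is at most $3V^2+C\Lambda^{10}V$, which completes the proof. □

The next two lemmas are standard symmetrization and peeling arguments, of the kind used in Kim and Pollard (1990).

**Lemma 4** *Let $w_i=\beta_i^2-Z_i^2$ for all $i$, or $w_i=Y_i^2-2$ for all $i$. Let $S(\lambda)$ be $\sum_iw_iI(|Y_i|<\lambda)$ minus its expected value. For an interval $J\subset[0,\Lambda]$, put $V(J)=\sum_iE\{w_i^2I(|Y_i|\in J)\}$. Then*
$$\Big\|\sup_{\lambda,\lambda'\in J}|S(\lambda)-S(\lambda')|\Big\|_4^2\le C\{V(J)+\Lambda^4\},$$
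*and*
$$V(J)\le C+C\min\Big[\Lambda^4\int_Jf,\ \ \Lambda^2\sum_iE\{|w_i|I(|Y_i|\in J)\}\Big].$$

*Proof.* If $|Y_i|\le\Lambda$, then $|w_i|\le3\Lambda\max(\Lambda,|Z_i|)$. The events $|Z_i|>\Lambda$ contribute at most $C$ to the sums of second and fourth moments. This gives the bound on $V(J)$, and also $\sum_iE\{w_i^4I(|Y_i|\in J)\}\le9\Lambda^4V(J)+C$.

Symmetrize with independent signs and condition on the data. The supremum is then at most twice a maximum of partial sums, ordered by $|Y_i|$. By the inequalities of Doob and Khintchine, its fourth moment is at most
$$CE\Big[\Big\{\sum_iw_i^2I(|Y_i|\in J)\Big\}^2\Big]\le C\{V(J)^2+\Lambda^4V(J)+1\}.\qquad\square$$

**Lemma 5** *Let $r>0$, and let the process $W$ satisfy $\|\sup_{\Delta\le x}|W|\|_4^2\le rx$ for all $x\ge r$. Then, for $0<\delta\le1$ and $x\ge r$,*
$$E\Big\{\sup_{\Delta>x}(|W|-\delta\Delta)_+\Big\}\le\frac{8r^2}{\delta^3x},\qquad E\{\sup(|W|-\delta\Delta)\}\le\frac{9r}{\delta^3}.$$

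*Proof.* For $y\ge0$ and $z>0$, we have $(y-z)_+\le y^4/z^3$. The set $\{2^jx<\Delta\le2^{j+1}x\}$ therefore contributes at most $4r^2/(\delta^32^jx)$. Summing over $j\ge0$ gives the first bound. For the second, take $x=r$ and add $E(\sup_{\Delta\le r}|W|)\le r$. □

Let $W_0(\lambda)$, $W_1(\lambda)$ and $W_2(\lambda)$ denote the increments from $\lambda_*$ to $\lambda$ of $\widehat R-R$, $L-R$ and $C_p-E(C_p)$, respectively. Lemma 4 applies to $W_1$ and $W_2$.

## C Proofs of Theorems 1 and 2

### C.1 Proof of Theorem 1

If $\epsilon>\epsilon_0$, take $J_x=[0,\Lambda]$ and $B=n$. Because $\int_0^\infty f=n$, the bounds (15) then hold without the term in $\omega$. In all cases, $B\le C\Lambda n\epsilon^{4/3}$.

By Minkowski's inequality, Lemma 3 and (15),
$$\Big\|\sup_{\Delta\le x}|W_0|\Big\|_4^2\le\Big(\int_{J_x}\|\widehat R'-R'\|_4\Big)^2\le C\{\Lambda^9(x+B)+\Lambda^{12}\}.$$
Lemma 5 therefore applies to $W_0$ with
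$$r_0=C(\Lambda^9+\Lambda^5s^{2/3}n^{-1/6}).$$
The definition of $\widehat\lambda$ implies $\Delta(\widehat\lambda)\le|W_0(\widehat\lambda)|$. Hence $\Delta(\widehat\lambda)\le2\sup(|W_0|-\Delta/2)$, and
$$E\{\Delta(\widehat\lambda)\}\le Cr_0.\tag{19}$$
With (7), this is the second assertion of the theorem.

Lemma 4 and (15) give
$$\Big\|\sup_{\Delta\le x}|W_1|\Big\|_4^2\le C\Lambda^4\{1+x+B+\omega(sx/T^3)^{1/2}\}.\tag{20}$$
As $\omega\le C$, Lemma 5 applies to $W_1$ with $r_1=C(r_0+s^{1/3}\Lambda^{8/3}/T)$, the second term being absent if $\epsilon>\epsilon_0$. If $s\le n^{1/2}$, then $T\asymp\Lambda$. If $s>n^{1/2}$, then $s^{1/3}\le s^{2/3}n^{-1/6}$. In both cases, $r_1\le C(r_0+s^{1/3}\Lambda^{5/3})$. Finally,
$$L(\widehat\lambda)-\min_{[0,\Lambda]}L=\Delta(\widehat\lambda)+W_1(\widehat\lambda)+\sup(-\Delta-W_1)\le2\Delta(\widehat\lambda)+2\sup(|W_1|-\Delta).\tag{21}$$
Take expected values and use (7). □

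### C.2 The loss near its minimum

Put
$$\tau=\{2\log(n/s)\}^{1/2},\qquad\rho=s^{1/3}\tau^{5/3},\qquad h=s^{-1/3}\tau^{-2/3}.$$

**Lemma 6** *Let $n\to\infty$, $(\log n)^3\le s\le n^{1/2}$ and $\beta\in\Theta(s)$, and suppose that $a/s\to\alpha>0$. Then $\alpha\le\phi(0)$ and, for every fixed $D>0$,*
$$\rho^{-1}E\Big[\sup_{|y|\le D}\{L(t_0)-L(t_0+hy)\}\Big]\to E\Big[\max_{|y|\le D}\{(2\alpha)^{1/2}G(y)-\alpha y^2/2\}\Big].\tag{22}$$
*As $D\to\infty$, the limit increases to $(4\alpha)^{1/3}E(M)$. The same holds, with the same $t_0$, if the $n$ means are drawn independently from the empirical distribution of $\pm\beta_1,\dots,\pm\beta_n$.*

*Proof.* Since $a\asymp s$, we have $t_0\sim\tau$. The last part of Lemma 2 applies, so $\lambda_*=t_0$ and $R'(t_0)=0$. Let $v(t)=\sum_bt^2(2b-t)^2\phi(t-b)$, so that $V(J)=\int_Jv$ for the weights $w_i=\beta_i^2-Z_i^2$. We have $v=t^2(t^2f+4tf'+4f''+4f)$. For $t\ge1$, (2) and (9) give
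$$R'=t^2(f-2f_0)+O(ts),\qquad R''=(t^3-2t)f_0+O(t^2s),\qquad v=t^4f+O(t^3s).\tag{23}$$
Thus $f(t_0)=2a+o(s)$. At most $s$ of the numbers $b$ exceed one, so (8) gives $f(t_0)\le a+s\phi(0)+o(s)$. Hence $\alpha\le\phi(0)$.

Let $J=[t_0-Dh,t_0+Dh]$. Since $h\tau\to0$ and $f'=O(\tau s)$ on $J$, we have $f_0\sim\alpha s$ and $f\sim2\alpha s$ uniformly on $J$. Therefore $R''\sim\alpha s\tau^3$ and $v\sim2\alpha s\tau^4$. In the variable $y$, the drift $\Delta/\rho$ converges uniformly to $\alpha y^2/2$. For an interval of length $\delta$ in that variable, $V/\rho^2\to2\alpha\delta$.

Centring changes the variances and covariances of the increments by at most $V(J)\max_iP(|Y_i|\in J)=o(\rho^2)$. The sum of fourth moments is at most $C\Lambda^4V(J)+C=o(\rho^4)$. By Lyapunov's theorem, the finite-dimensional distributions of $W_1(t_0+hy)/\rho$ converge to those of $(2\alpha)^{1/2}G(y)$.

On a grid of mesh $\delta$, Lemma 4 bounds the fourth moment of the largest oscillation of this process within a cell by $CD\delta+o(1)$. It also bounds the fourth moment of the supremum. Letting $n\to\infty$ and then $\delta\to0$ proves (22). The limit in $D$ follows from Brownian scaling.

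Drawing the means at random leaves $f$, $R$ and $v$ unchanged, and keeps the components independent. The argument, including Lemma 4, is therefore unaffected. □

### C.3 The upper bound in Theorem 2(ii)

In the stated range, $T\asymp\tau\asymp\Lambda$, $r_0=o(\rho)$ and $r_1\asymp\rho$. Take any sequence $\beta\in\Theta(s)$. By passing to subsequences, we may assume that $a/s\to\alpha\ge0$. For fixed $k>0$, (20) becomes
$$\Big\|\sup_{\Delta\le k\rho}|W_1|\Big\|_4^2\le\{C\omega k^{1/2}+o(1)\}\rho^2.\tag{24}$$
For small $\delta$ and large $k$,
$$|W_1(\widehat\lambda)|\le\sup_{\Delta\le\delta\rho}|W_1|+I\{\Delta(\widehat\lambda)>\delta\rho\}\sup_{\Delta\le k\rho}|W_1|+\sup_{\Delta>k\rho}(|W_1|-\Delta)_++\Delta(\widehat\lambda).$$
By (19), (24) and Lemma 5, the expected value is at most $\{C\delta^{1/4}+C/k+o(1)\}\rho$. Thus $E|W_1(\widehat\lambda)|=o(\rho)$. The equality in (21), with (7) and Lemma 5, now gives
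$$\operatorname{Reg}(\widehat\lambda,\beta)\le E\Big[\sup_{\Delta\le k\rho}\{L(\lambda_*)-L(\lambda)\}\Big]+C\rho/k+o(\rho).$$

If $\alpha=0$, then $\omega\to0$, and the first term is $o(\rho)$ by (24). If $\alpha>0$, then $\lambda_*=t_0$, and (16) confines $\{\Delta\le k\rho\}$ to $|\lambda-t_0|\le Dh$ for some fixed $D$. By Lemma 6, the first term is then at most $\{c_*+o(1)\}\rho$, because $\{4\phi(0)\}^{1/3}=(8/\pi)^{1/6}$. Let $k\to\infty$. □

### C.4 The lower bounds in Theorem 2

Draw the $\beta_i$ independently, equal to $0$ with probability $1-p$ and to each of $\pm\mu$ with probability $p/2$. In this subsection, expected values and the functions $f$ and $R$ include the average over this prior.

Both priors used below have $np\le s-s^{3/4}$ and $4\le\mu^2\le C\log n$. By Bernstein's inequality, $P\{\beta\notin\Theta_0(s)\}\le\exp(-s^{1/2}/3)$. Given $\beta$, any regret is at most $n(\mu^2+1)$. For $s\ge(\log n)^3$, the minimax regret over $\Theta_0(s)$ is therefore at least the Bayes regret minus $o(1)$.

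By (2), $R'(t)=t^2f_0(t)\{pu(t)-1+p\}$, where
$$u(t)=e^{-\mu^2/2}\frac{(2\mu-t)e^{\mu t}-(2\mu+t)e^{-\mu t}}{2t}=e^{-\mu^2/2}\sum_{j\ge0}\Big(\frac{2\mu^2}{2j+1}-1\Big)\frac{(\mu t)^{2j}}{(2j)!}.\tag{25}$$
The coefficients in the series for $u'$ change sign once, from positive to negative. After division by a suitable power of $t$, that series is strictly decreasing. Hence $u$ first increases, and then decreases to $-\infty$.

Suppose that $R'$ changes sign from negative to positive at $\lambda_0$. Its successive signs are then $-,+,-$. We have
$$E(\beta_i^2-Z_i^2\mid Y)=R'(|Y_i|)/f(|Y_i|),$$
so $E\{L(\lambda)\mid Y\}$ is minimized at $\lambda_0$ or at $\infty$. Put
$$X=L(\lambda_0)-L(\infty)=\sum_i\xi_i,\qquad\xi_i=(Z_i^2-\beta_i^2)I(|Y_i|\ge\lambda_0).$$
The Bayes regret of every data-driven threshold is then at least
$$E\{L(\lambda_0)-\min L\}-E[\{E(X\mid Y)\}_+].\tag{26}$$

*The case $(\log n)^3\le s\le n^{1/2}$.* Take $np=\lfloor s-s^{3/4}\rfloor$, and choose $\mu$ so that $pu(\mu)=1-p$. Since $u(\mu)=e^{\mu^2/2}(1-3e^{-2\mu^2})/2$, we have $\mu\sim\tau$ and $f_0(\mu)\sim s\phi(0)$.

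The function $R$ coincides with that of a fixed vector with $np$ components equal to $\mu$ and the others zero. As $\mu<T$ for large $n$, (13) shows that $\lambda_0=t_0=\mu$. By Lemma 6 with $\alpha=\phi(0)$, the first term of (26) is at least $\{c_*+o(1)\}\rho$. Furthermore,
$$E(X)\le C\mu f_0(\mu)+np(1-\mu^2/2)\le-cs\mu^2,\qquad\operatorname{var}(X)\le Cs\mu^4.$$
The second term of (26) is thus at most
$$E(X_+)\le\frac{\operatorname{var}(X)}{4|E(X)|}\le C\mu^2=o(\rho).$$
Since $\Theta_0(s)\subset\Theta(s)$, this completes the proof of part (ii). The argument applies to every sequence $s$ in the present range, so it also proves part (i) in that range.

*The case $s>n^{1/2}$.* By monotonicity in $s$, we may assume that $s/n$ is below a small absolute constant. We construct a prior for which $R(\lambda_0)=R(\infty)$. Define
$$\bar u(t)=\int_t^\infty u(x)x^2\phi(x)\,dx\Big/\int_t^\infty x^2\phi(x)\,dx,\qquad A=\frac{e^{3\mu^2/2}}{4\mu^2}.$$
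Put $t=2\mu-y/\mu$ and let $\mu\to\infty$. Uniformly for bounded $y$,
$$u(t)/A\to ye^{-y},\qquad t^2\phi(t)/\{4\mu^2\phi(2\mu)\}\to e^{2y}.$$
For $y\le3$, the second ratio is at most $C(1+y^2)e^{2y}$, and the product of the two is at most $C(1+y^2)e^y$ in absolute value. Dominated convergence gives $\bar u(t)/A\to2(y-1)e^{-y}$.

For large $\mu$, it follows that $u>\bar u$ at $y=1$ and $u<\bar u$ at $y=3$. There is thus a point $\lambda_0\in(2\mu-3/\mu,\,2\mu-1/\mu)$ with $u(\lambda_0)=\bar u(\lambda_0)\asymp A$. It lies before the maximum of $u$, since $\bar u<u$ from that maximum onwards. Set
$$p=\{1+u(\lambda_0)\}^{-1}\asymp\mu^2e^{-3\mu^2/2}.$$
Then $R'$ changes sign from negative to positive at $\lambda_0$, and $E(X)=-\int_{\lambda_0}^\infty R'=0$. Choose $\mu$ so that $cs\le np\le s/2$. By the restriction on $s/n$, this $\mu$ exceeds any required absolute constant.

Let $q=P(|Z_1|\ge\lambda_0)$. Then $q\asymp\mu^{-1}e^{-2\mu^2}\asymp p^{4/3}\mu^{-11/3}$, and $nq\ge1$ for large $n$. Split $\xi_1=\xi'+\xi''$, where $\xi'=\xi_1I(\beta_1=0)$. The variable $\xi''$ vanishes unless $|Z_1|\ge\mu-3/\mu$. For $j=2,4$, normal tail integration gives
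$$E(\xi'^{\,j})\asymp\mu^{2j}q,\qquad E(\xi''^{\,j})\le pE\{|Z_1^2-\mu^2|^jI(|Z_1|\ge\mu-3/\mu)\}\le Cp\phi(\mu)/\mu\le C\mu^2q.$$
Thus $E(X^2)\asymp\mu^4nq$ and $E(X^4)\le C\mu^8(nq)^2$. By Hölder's inequality, the first term of (26) is at least
$$E(X_+)=\tfrac12E|X|\ge\frac{\{E(X^2)\}^{3/2}}{2\{E(X^4)\}^{1/2}}\ge c\mu^2(nq)^{1/2}.$$

On the event $|Y_1|\ge\lambda_0$,
$$P(\beta_1=0\mid Y_1)\le2p^{-1}e^{\mu^2/2-\mu\lambda_0}\le C\mu^{-2}.$$
Consequently,
$$E[\{E(\xi_1\mid Y_1)\}^2]\le C\mu^{-2}E(\xi'^{\,2})+2E(\xi''^{\,2})\le C\mu^2q.$$
The variable $E(X\mid Y)$ is a sum of independent centred terms, so the second term of (26) is at most $C\mu(nq)^{1/2}$. For large $\mu$, the Bayes regret is therefore at least
$$c\mu^2(nq)^{1/2}\ge c\mu^{1/6}n^{1/2}p^{2/3}\ge cs^{2/3}n^{-1/6}.$$
This is the larger term in part (i) when $s>n^{1/2}$. □

## D Proof of Theorem 3

### D.1 The upper bound

The quantity $\theta$ increases with $s$, so we may take $s=\max\{1,\sum_i\min(\beta_i^2,1)\}$. Then $s\le C(R_*+1)$ by (1). We have $\theta\asymp T^{-1}(\log T)^{1/2}$ and $B\le CsT^{-3}$. Put
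$$\eta=aT^{-1}\log T\asymp\theta^2Ta.$$

We first bound the random terms. Let $J=[\lambda_-,\lambda_+]$ be the smallest interval containing $\{\Delta\le x\}$. Then
$$\sum_iE\{(\beta_i^2+Z_i^2)I(|Y_i|\in J)\}\le R(\lambda_+)+R(\lambda_-)\le C(R_*+x+1).$$
The last bound also holds for $\sum_iP(|Y_i|\in J)$. Indeed, if $\lambda_-\ge1$, then $1\le2\beta_i^2+2Z_i^2$ on these events, and otherwise $R(\lambda_-)\ge cn$. By Lemma 4, $V(J)\le C\Lambda^2(R_*+x+1)$ for both choices of weights. Lemma 5 therefore applies to $W_1$ and $W_2$ with
$$r_2=C(\Lambda R_*^{1/2}+\Lambda^2).$$

Next we show that the bias satisfies
$$|\gamma(\lambda)-\gamma(\lambda_*)|\le C\big[\theta\Delta(\lambda)+\{\eta\Delta(\lambda)\}^{1/2}+sT^{-3}\big].\tag{27}$$
With $x=\Delta(\lambda)$, both points lie in $J_x$. Lemma 1(d) and (14) bound the integral of $|\gamma'|$ over $J_x\cap[T/2,\Lambda]$ by the right side of (27). If $J_x$ extends below $T/2$, then (13) gives $x\ge cf_0(T/2)\ge cn\epsilon^{1/3}$. In that case, (9) gives $\int_0^{T/2}|\gamma'|\le CsT^2\le C\theta x$. This proves (27).

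The third factor $\theta$ comes from the inequality
$$Ta\le C\theta(R_*+s).\tag{28}$$
If $t_0=T$, then $Ta=B$ and (28) is immediate. Otherwise $R'(t_0)=0$, and (10) reads
$$t_0^2a=(t_0^2-2)\gamma(t_0)/(2t_0)+\gamma'(t_0).$$
By (5), Lemma 1(d) and (17),
$$T^2a\le CT\theta R(t_0)+C\theta T^2a+CsT^{-4}.$$
For small $\epsilon_0$, the middle term can be absorbed on the left. Lemma 2 gives $R(t_0)\le R_*+CB$, and (28) follows. Hence $\eta+sT^{-3}\le C\theta^3(R_*+1)$.

By the definition of $\widetilde\lambda$,
$$\Delta(\widetilde\lambda)\le|\gamma(\widetilde\lambda)-\gamma(\lambda_*)|+|W_2(\widetilde\lambda)|+1.$$
For small $\epsilon_0$, (27) bounds the first term by $\Delta(\widetilde\lambda)/2+C(\eta+sT^{-3})$. Lemma 5 with $\delta=1/4$ then gives $E\{\Delta(\widetilde\lambda)\}\le C(\theta^3R_*+r_2)$. Inequality (21) holds for $\widetilde\lambda$ as well, and with (7) it proves part (i). □

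### D.2 The lower bounds

Put $z=(\log T)^{1/2}$. Let $\beta$ have $s$ components equal to $\mu=t+z$, and the others zero, where $t\in[T/2,T]$ is to be chosen. For large $T$, (25) gives $u(t)\asymp e^{(t^2-z^2)/2}$. Thus $\epsilon u(t)$ is small at $t=T/2$ and large at $t=T$. By continuity, we can choose $t\in(T/2,T)$ so that $\epsilon u(t)=1-\epsilon$. Then $R'(t)=0$, so $t=t_0$ by (13), and
$$a\asymp s\phi(z)\asymp sT^{-1/2}.$$
The last part of Lemma 2 gives $\lambda_*=t_0$. By (1) and Mills' ratio,
$$cs\le R_*\le C\{Ta+s+sT^2\phi(z)/z\}\le CT^2a/z,$$
so that $\eta\ge c\theta^3R_*$.

On $[t_0,t_0+1/T]$, (12) gives $\gamma'\ge cTza$, and (23) gives $|R''|\le CT^3a$. Let $\lambda_1=t_0+c_1z/T^2$, where $c_1$ is a small absolute constant. Then
$$E\{\widetilde R(\lambda_1)-\widetilde R(t_0)\}\le(Cc_1^2-cc_1)z^2a/T\le-c_2\eta$$
for an absolute constant $c_2>0$. Put $d=E\{\Delta(\widetilde\lambda)\}$. Taking expected values in $\widetilde R(\widetilde\lambda)\le\widetilde R(\lambda_1)+1$, and using (27) and Lemma 5, we obtain
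$$c_2\eta\le C\{d+(\eta d)^{1/2}+sT^{-3}+r_2\}.$$
Here $sT^{-3}/\eta\le CT^{-3/2}$, which is small if $\epsilon_0$ is small. Also $\eta\ge csT^{-3/2}$, $R_*\le CsT^{3/2}$ and $s\ge c\Lambda^8$, so $r_2/\eta\to0$ uniformly as $n\to\infty$. Hence $d\ge c\eta$. One more application of Lemma 5 gives
$$\operatorname{Reg}(\widetilde\lambda,\beta)\ge d+E\{W_1(\widetilde\lambda)\}\ge d/2-Cr_2\ge c\eta,$$
which proves part (ii).

For part (iii), let $\beta=0$ and $y=\max_i|Y_i|$, and write $\bar\Phi$ for the normal upper tail probability. With probability tending to $1-e^{-1/4}$, we have $y\le\Lambda$ and $2n\bar\Phi(y)\le1/4$. On this event,
$$2yf_0(y)\le4n(y^2+1)\bar\Phi(y)\le(y^2+1)/2.$$
For large $n$, every $\lambda>y$ then satisfies $\widetilde R(\lambda)-\widetilde R(y)\ge y^2-2-(y^2+1)/2>1$. Thus $\widetilde\lambda\le y$ and $L(\widetilde\lambda)\ge y^2\ge\log n$, whereas $\min L=0$. □

## References

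Abramovich, F., Benjamini, Y., Donoho, D. L., and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics*, 34:584–653.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society*, 3:203–268.

Deledalle, C.-A., Peyré, G., and Fadili, J. (2013). Stein COnsistent Risk Estimator (SCORE) for hard thresholding. arXiv:1301.5874.

Hall, P. and Marron, J. S. (1987). On the amount of noise inherent in bandwidth selection for a kernel density estimator. *Annals of Statistics*, 15:163–181.

Jansen, M. (2014). Information criteria for variable selection under sparsity. *Biometrika*, 101:37–55. Numbering follows the version of October 2013.

Janson, S., Louchard, G., and Martin-Löf, A. (2010). The maximum of Brownian motion with parabolic drift. arXiv:1002.0497.

Jiang, Wei (2026). Approximate risk minimization over shrinkage-thresholding rules in normal mean estimation. arXiv:2607.06367.

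Jiang, Wenhua and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37:1647–1684.

Jiang, Wenhua and Zhang, C.-H. (2013). Adaptive threshold estimation by FDR. arXiv:1312.7840.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18:191–219.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Annals of Statistics*, 15:958–975.

Liang, T. (2000). On an empirical Bayes test for a normal mean. *Annals of Statistics*, 28:648–655.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics*, 15:661–675.

Pensky, M. (2003). Rates of convergence of empirical Bayes tests for a normal mean. *Journal of Statistical Planning and Inference*, 111:181–196.

Soloff, J. A., Xiang, D., and Fithian, W. (2024). The edge of discovery: controlling the local false discovery rate at the margin. *Annals of Statistics*, 52:580–601.

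Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica*, 25:1265–1296.

Wu, Z. and Zhou, H. H. (2013). Model selection and sharp asymptotic minimaxity. *Probability Theory and Related Fields*, 156:165–191.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statistica Sinica*, 7:181–193.
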